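# Selecting the Best with Pairwise Sampling and Unknown Sampling Correlations

Claude

*Autonomous unpublished manuscript*

Pairwise sampling with common random numbers (CRN) pays off when the right pairs are simulated together. This paper asks how many samples are lost by not knowing which pairs those are. For $k$ alternatives, normal outputs with arbitrary covariance, and a fixed guaranteed probability of correct selection, the worst-case loss is a factor of $\sqrt k$, up to logarithms. When the covariance is known, we show that pairwise selection costs about $k+H$ samples on every instance, where $H$ is an explicit function of the gaps and of pairwise variances. When it is unknown, the minimax cost is about $k+H+k\sqrt H$. This is attained by an algorithm that uses alternatives as control variates for one another. The last term becomes $k\sqrt{H/m}$ if $m$ alternatives may share a seed. When performance is instead averaged over a correlated prior, the worst-case loss rises to $k^2$.

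*Key words:* ranking and selection; common random numbers; control variates; sample complexity

---

Suppose that $k$ alternatives can be evaluated only by simulation, and that the one with the largest mean must be identified. Xie et al. (2016) proposed doing this by pairwise sampling: each stage draws a new seed and simulates one alternative, or two with common random numbers (CRN). The benefit of a pair depends on the sampling covariance $\Lambda$. Their theory takes $\Lambda$ as known, and their implementation fits a compound sphericity model, in which all pairs have the same correlation. In neither case must the algorithm discover which pairs are strongly correlated.

We ask what that discovery costs. A sampled pair informs us about one of the $k(k-1)/2$ correlations, and the useful ones may be rare. Estimating all of them takes order $k^2$ samples, while ignoring them can multiply the sample size by $k$. On a problem that needs order $k$ samples when $\Lambda$ is known, either course can lose a factor of $k$.

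We show that the unavoidable factor is $\sqrt k$, up to logarithms. One pairwise algorithm, given no information about $\Lambda$, comes within this factor of the best pairwise procedure that knows $\Lambda$, on every instance. No pairwise algorithm does better. We also determine the dependence on the difficulty of the instance, the error probability, and the number of alternatives allowed to share a seed.

An example explains the exponent. Split the alternatives into $\sqrt k$ groups, with almost perfect correlation inside each group, and suppose that estimating one mean takes $\sqrt k$ samples. If the groups are known, we can estimate one mean per group and compare cheaply within groups, for a total of order $k$. If they are unknown, each alternative needs either $\sqrt k$ samples of its own or $\sqrt k$ trials to find a member of its group. Our upper bound says that no covariance matrix is substantially worse than this one.

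Most earlier procedures for selection with CRN estimate $\Lambda$ by simulating all alternatives on common seeds (Nelson and Matejcik 1995, Chick and Inoue 2001, Kim and Nelson 2001). Zhang and Peng (2024) use such samples to cluster alternatives by correlation. Qu et al. (2015) learn correlations within a Bayesian model, and Pearce et al. (2022) extend pairwise sampling by reusing seeds. Liu and Bubeck (2014) and Boda and Prashanth (2019) study bandit problems whose objective is itself a function of the correlations. Nelson and Staum (2006) and Ma et al. (2026) select the best mean using control variates that are designated in advance. We know of no earlier bound on the cost of searching for correlated partners during selection.

The closest result is that of Saad et al. (2023), who select the best mean under an unknown covariance when any number of alternatives may share a seed. In that setting our bound is never larger than their main bound for normal outputs, apart from logarithms, and it can be smaller by a factor of order $k$. For known $\Lambda$, the methods of Garivier and Kaufmann (2016) and Fiez et al. (2019) express the cost through an experimental design problem. We obtain an explicit formula instead, and it is this formula that lets us bound the search.

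Several of our tools are standard: elimination in rounds (Even-Dar et al. 2006), regression control variates with estimated control means (Lavenberg and Welch 1981, Pasupathy et al. 2012), multilevel estimation (Heinrich 2001), leader clustering (Hartigan 1975), and interleaved runs (Chen and Li 2015). The lower bound with hidden groups is related to query bounds for clustering (Mazumdar and Saha 2017).

§1 gives the model. §2 and §3 describe the algorithm, and §4 states the main results. §5 treats correlated prior beliefs, and §6 makes comparisons with procedures based on differences. All proofs are in Appendix A.

## 1. Sampling Model and Measure of Difficulty

An *instance* consists of a mean vector $\theta\in\mathbb R^k$, $k\ge2$, with a unique maximizer $*$, and a positive definite matrix $\Lambda$. The gaps are $\Delta_i=\theta(*)-\theta(i)$, and $\Delta=\min_{i\ne*}\Delta_i$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

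### 1.1. Procedures and Their Cost

Fix $m\in\{2,\dots,k\}$. At each stage an *$m$-procedure* uses its past observations, and possibly randomization, to choose a set $A$ of at most $m$ alternatives. It observes a fresh vector with distribution $\mathcal N(\theta(A),\Lambda(A,A))$, which counts as $|A|$ samples. Eventually it stops and selects an alternative. Let $N$ be its total number of samples. A *pairwise procedure* has $m=2$.

Throughout, $0<\delta\le1/8$ and $\lambda=\log(1/\delta)$. A procedure is *$\delta$-correct for $\Lambda$* if, on every instance with covariance $\Lambda$, it stops almost surely and selects $*$ with probability at least $1-\delta$. It is *$\delta$-correct* if this holds for every $\Lambda$.

Our benchmark $N^*(\theta,\Lambda)$ is the infimum of $\mathbb E_{\theta,\Lambda}N$ over pairwise procedures that are $\delta$-correct for $\Lambda$. These procedures know $\Lambda$, and may even be tuned to $\theta$.

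### 1.2. Residual Variances and Difficulty

Let $\sigma_i^2=\Lambda(i,i)$, and let $\rho_{ij}$ be the correlation of outputs $y_i$ and $y_j$ under CRN. Define

$$P_{ij}=\operatorname{Var}(y_i-y_j),\qquad v_{ij}=\min_\beta\operatorname{Var}(y_i-\beta y_j)=\sigma_i^2(1-\rho_{ij}^2).$$

Thus $v_{ij}$ is the variance left in $y_i$ when $y_j$ is its control variate. Expanding the square gives

$$P_{ij}=v_{ij}+(\rho_{ij}\sigma_i-\sigma_j)^2. \tag{1}$$

The *difficulty* of the instance is $H=H_1+H_2$, where

$$H_1=\max_{i\ne*}\frac{P_{i*}}{\Delta_i^2},\qquad H_2=\max_{R\ni *}\ \sum_{i\in R\setminus\{*\}}\ \min_{j\in R\setminus\{i\}}\frac{v_{ij}}{\Delta_i^2}. \tag{2}$$

The first term is the cost of the hardest single comparison. In the second, $R$ ranges over sets of alternatives, and each member pays for the variance that its best partner in $R$ cannot remove. Notice that $H_2$ does not depend on the signs of the correlations. Under compound sphericity it equals $\sigma^2(1-\rho^2)\sum_{i\ne*}\Delta_i^{-2}$.

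## 2. Elimination Algorithm

A *run* with error level $\delta$ has four steps.

1. **Initialize:** Set $S=\{1,\dots,k\}$ and $t=1$.

2. **Estimate:** Set $\varepsilon=2^{-t}$. Use §3 to compute estimates $\hat\theta(i)$, which are intended to satisfy
$$\big|[\hat\theta(i)-\hat\theta(j)]-[\theta(i)-\theta(j)]\big|\le\varepsilon\quad\text{for all }i,j\in S. \tag{3}$$

3. **Eliminate:** Remove from $S$ each $i$ with $\hat\theta(i)<\max_{j\in S}\hat\theta(j)-\varepsilon$.

4. **Select or continue:** If one alternative remains, select it. Otherwise increase $t$ by one and return to Step 2.

To control its expected sample size, the full algorithm interleaves independent runs $q=1,2,\dots$ with error levels $2^{-q}\delta$. A stage that brings the sample count of run $q$ to $n$ is executed at clock time $2^qn$. The first run to stop determines the selection.

## 3. Partner Search and Estimation

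This section specifies Step 2 in round $t$ of a run with error level $\delta$. Put

$$L=\lceil\log_2k\rceil+1,\qquad s=\log(32k^5t^2),\qquad \ell=\log(20k^2t^2/\delta).$$

A *short probe* of a set simulates it with CRN $\lceil100s\rceil$ times, and a *long probe* does so $\lceil100\ell\rceil$ times. The sample covariance matrix gives estimates $\hat\sigma_i^2$, $\hat P_{ij}$ and $\hat v_{ij}$. A probe is *accurate* if each principal submatrix of order at most two lies between one half and twice its true value in the semidefinite order. All three estimates are then within a factor of two of the truth.

### 3.1. Ordering the Alternatives

Take a long probe of each $i\in S$ alone, and order $S$ by decreasing $\hat\sigma_i^2$. The first alternative is the *root* $r$. Take a long probe of each pair $\{i,r\}$, $i\ne r$, and set

$$w_0=\max_{i\in S\setminus\{r\}}\hat P_{ir}/\varepsilon^2,\qquad w_l=2^{-l}w_0 .$$

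### 3.2. Searching for Partners

Level $l$ has a set of *hubs* $R_l$ and a partner map $p_l:S\to R_l$. Set $R_0=\{r\}$ and $p_0\equiv r$.

For $l=1,\dots,L-1$ in turn, start from $R_l=\{r\}$ and $p_l(r)=r$, and scan the rest of $S$ in order. When $i$ is reached, check whether some current hub $j\in R_l$ has $\hat v_{ij}\le w_l\varepsilon^2$. If so, set $p_l(i)=j$. Otherwise add $i$ to $R_l$ and set $p_l(i)=i$. *Abandon* this scan, and all later ones, as soon as

$$|R_l|>1+m\lambda w_l. \tag{4}$$

This rule stops the search when looking for a better partner becomes more expensive than sampling with the previous one. Let $J$ be the level at which (4) occurs, or $J=L$ if it never does. In both cases redefine $R_J=S$.

The estimates used in a scan come from short probes. Cut $S\setminus\{r\}$ into consecutive blocks of $m'=\lfloor m/2\rfloor$ alternatives, the last possibly smaller. Before scanning a block, cut the current hubs into groups in the same way, and probe the union of the block with each group. This covers every pair that is needed, including pairs inside the block. These probes are the only stages that may contain more than two alternatives.

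### 3.3. Estimating the Means

Let $n(w)=\lceil2560L^2\ell(1+w)\rceil$, and let $\hat\theta_0(r)$ be the average of $n(w_0)$ samples of the root.

For $l=1,\dots,J$ and each $i\in R_l$, put $j=p_{l-1}(i)$. If $j=i$, set $\hat\theta_l(i)=\hat\theta_{l-1}(i)$. Otherwise call $(i,j)$ a *link*. Take a long probe of the link to obtain a new $\hat v_{ij}$, and then simulate the pair $n(\hat v_{ij}/\varepsilon^2)$ more times. From these last samples compute the averages $\bar y_i,\bar y_j$ and the least squares slope $\hat\beta$ of $y_i$ on $y_j$. Set

$$\hat\theta_l(i)=\bar y_i+\hat\beta\,[\hat\theta_{l-1}(j)-\bar y_j]. \tag{5}$$

Finally, return $\hat\theta=\hat\theta_J$.

## 4. Sample Size Properties

Our upper bounds on sample size use the following normalization. Correctness does not require it.

**ASSUMPTION 1.** Every gap satisfies $\Delta_i\le1$.

The logarithmic factors are collected in

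$$\mathcal L=T\,(\log k)^3\log(kT),\qquad T=\log_2(4/\Delta).$$

We first identify the benchmark. For fixed $\delta$, it is $k+H$ up to the factor $\mathcal L$.

**THEOREM 1.** *(a) On every instance, $N^*(\theta,\Lambda)\ge c\,(k+\lambda H)$.*

*(b) Under Assumption 1, $N^*(\theta,\Lambda)\le C\mathcal L\,\lambda(k+H)$.*

The next two theorems are the main results. They show that not knowing $\Lambda$ adds a search term, and they determine its size.

**THEOREM 2.** *The algorithm of §2 and §3 is a $\delta$-correct $m$-procedure. Under Assumption 1 it satisfies*

$$\mathbb EN\le C\mathcal L\left[\lambda(k+H)+k\sqrt{\lambda H/m}\right].$$

**THEOREM 3.** *For every $\delta$-correct $m$-procedure and every $h\ge1$, there is an instance with $\theta=(1,0,\dots,0)$ and $H\le h$ on which*

$$\mathbb EN\ge c\left[\lambda\left(\frac k{\log k}+h\right)+k\sqrt{\lambda h/m}\right].$$

The bounds match simultaneously in $k$, $H$, $m$ and $\delta$, up to factors that are polylogarithmic in $k$ and $1/\Delta$. The search term in Theorem 3 already arises for covariances that satisfy compound sphericity within unknown groups.

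**COROLLARY 1.** *Under Assumption 1, the algorithm satisfies*

$$\mathbb EN\le C\mathcal L\big(\lambda+\sqrt{k/m}\big)\,N^*(\theta,\Lambda).$$

*Conversely, every $\delta$-correct $m$-procedure has an instance with $\theta=(1,0,\dots,0)$ on which*

$$\mathbb EN\ge \frac{c\sqrt{k/(m\lambda)}}{(\log k)^4}\,N^*(\theta,\Lambda).$$

For pairs and fixed $\delta$, the worst-case loss is therefore $\sqrt k$ up to logarithms. The search term $k\sqrt H$ is the largest term throughout the range $1\ll H\ll k^2$. It becomes negligible when $\delta\to0$ on a fixed instance, so an analysis in that limit does not detect it.

## 5. Correlated Prior Beliefs

Now draw $\theta$ from a known prior, and measure performance by the probability of correct selection (PCS) averaged over that prior. It is no longer necessary to sample every alternative, and a single strongly correlated pair can settle the whole problem. This makes knowledge of $\Lambda$ much more valuable.

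**THEOREM 4.** *(a) Fix a prior, a budget $n\ge1$ and $\eta\in(0,1/2)$. Some pairwise procedure that does not depend on $\Lambda$ uses at most $Ck^2n\eta^{-2}\log(k/\eta)$ samples and has the following property. For every $\Lambda$, its PCS is at least that of any pairwise procedure that knows $\Lambda$ and uses at most $n$ samples, minus $\eta$.*

*(b) For each $k$ there are a prior $\mathcal N(0,\Sigma_0)$ with $\Sigma_0(i,j)=e^{-\alpha(i-j)^2}$ and a finite family of positive definite sampling covariances with the following properties. If $\Lambda$ is a known member of the family, two samples give PCS at least $0.99$. Every pairwise procedure that does not depend on $\Lambda$ and uses at most $k(k-1)/20$ samples has PCS at most $0.6$ for some member.*

The worst-case loss in this formulation is thus $k^2$, up to a logarithm. It occurs for the Gaussian kernel used by Xie et al. (2016).

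## 6. Comparison with Procedures Based on Differences

For normal outputs and $m=k$, the main guarantee of Saad et al. (2023) is, up to logarithmic factors,

$$D=\sum_{i\ne*}\max\{1,\omega_i\},\qquad \omega_i=\min_{j:\,\theta(j)>\theta(i)}\frac{P_{ij}}{[\theta(j)-\theta(i)]^2}.$$

For $m=k$, Theorem 2 gives $C\mathcal L\lambda(k+H)$. The next result compares the two.

**PROPOSITION 1.** *On every instance, $k+H\le39D$. For every $k$ there is an instance with $\Delta_i=1$ for all $i\ne*$, $H\le5k$ and $D=2k(k-1)$.*

The regression in (5) cannot be replaced by a plain difference, even when $\Lambda$ is known.

**PROPOSITION 2.** *Let $k\ge8$ be a cube. There is an instance with $\Delta_i=1$ for all $i\ne*$ and $H\ge k$ on which $\mathbb EN\ge c\lambda k^{1/3}H$ for every procedure that is $\delta$-correct for $\Lambda$ and observes only singletons and differences of pairs.*

## 7. Conclusions

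We determined the cost of not knowing the sampling covariance in pairwise selection. Up to logarithms, the worst-case loss is $\sqrt k$ when correctness is required for all means, and $k^2$ when it is averaged over a correlated prior. In the first case, probing with larger CRN sets reduces the loss to $\sqrt{k/m}$, even though all means are still estimated from singletons and pairs.

We have not optimized the logarithms or constants, and the algorithm is meant to establish the rate rather than to be used as written. The benchmark is always pairwise. We make no claim about procedures that both know $\Lambda$ and use larger sets.

## Appendix

### A. Mathematical Proofs

**Published results used in the proofs.** Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions. Suppose that a procedure stops almost surely on two instances. Let $N_A$ count the stages that sample $A$, and let $\mathrm{KL}_A$ be the divergence between the output distributions of $A$ on the first and second instances. Kaufmann et al. (2016, Lemma 1) show that

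$$\sum_A\mathbb E[N_A]\,\mathrm{KL}_A\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$$

for each event $E$ determined at stopping, where the prime denotes the second instance. They also show that $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. If the best alternatives differ and the procedure errs with probability at most $\delta\le1/8$ on each instance, it follows that

$$\sum_A\mathbb E[N_A]\,\mathrm{KL}_A\ge\lambda/2. \tag{6}$$

In lower bounds we may assume $\mathbb EN<\infty$. For a procedure that is $\delta$-correct for $\Lambda$, continuity then extends (6) to any second mean vector $\theta'$ with $\theta'(i)\ge\theta'(*)$ for some $i\ne*$.

The singular values of a $\nu\times p$ standard normal matrix, $\nu\ge p$, lie within $\sqrt p+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Take $p\le2$ and $u=\sqrt{2a}$ with $a\ge1$. It follows that a probe with at least $100a$ replications is inaccurate on a given singleton or pair with probability at most $2e^{-a}$.

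**Preliminary results on the geometry of $\Lambda$.** Choose unit vectors $u_i$ with $\langle u_i,u_j\rangle=\rho_{ij}$. For unit vectors $u,u'$, put

$$d(u,u')=\sqrt{1-\langle u,u'\rangle^2}=\|uu^T-u'u'^T\|_F/\sqrt2 .$$

Then $d$ satisfies the triangle inequality, and $d(u,u')\le\|u-u'\|$. Writing $d_{ij}=d(u_i,u_j)$, we have $v_{ij}=\sigma_i^2d_{ij}^2$.

**LEMMA 1.** *Fix $R\ni*$, and let $r_i=\min_{j\in R\setminus\{i\}}d_{ij}$. For $i\in R\setminus\{*\}$ there are disjoint sets $B_i$ of alternatives and vectors $b_i$ supported on $B_i$, with $b_i(i)=\Delta_i$ and $b_i(*)=0$, that have the following property. For each singleton or pair $A$, the divergence between the outputs under $\theta$ and under $\theta+b_i$ is at most $9\Delta_i^2/(\sigma_i^2r_i^2)$, and it is zero unless $A$ meets $B_i$.*

*Proof of Lemma 1.* Let $B_i=\{j:d_{ij}<r_i/2\}$. These sets are disjoint because $d_{ii'}\ge\max(r_i,r_{i'})$, and none contains $*$. Define

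$$\psi(u)=\langle u,u_i\rangle\,\big(1-2d(u,u_i)/r_i\big)_+,\qquad b_i(j)=\Delta_i\frac{\sigma_j}{\sigma_i}\,\psi(u_j).$$

The stated values and support of $b_i$ follow. The function $\psi$ is odd. Its two factors are bounded by one and have Lipschitz constants $1$ and $2/r_i$. Since $0<r_i\le1$, it is $(3/r_i)$-Lipschitz.

For a pair $\{j,j'\}$ with correlation $\rho$, the divergence is

$$\frac{\Delta_i^2}{4\sigma_i^2}\left[\frac{(\psi(u_j)-\psi(u_{j'}))^2}{1-\rho}+\frac{(\psi(u_j)-\psi(-u_{j'}))^2}{1+\rho}\right].$$

Because $\|u_j\mp u_{j'}\|^2=2(1\mp\rho)$, each fraction in the brackets is at most $18/r_i^2$. For a singleton the divergence is at most $\Delta_i^2/(2\sigma_i^2)$. □

**LEMMA 2.** *Suppose that $*\in S$ and $\Delta_i\le4\varepsilon$ for all $i\in S$. Then $P_{ij}\le64\varepsilon^2H_1$ for $i,j\in S$, and each $R\subseteq S$ with $|R|\ge2$ satisfies*

$$\sum_{i\in R}\ \min_{j\in R\setminus\{i\}}v_{ij}\le64\varepsilon^2H .$$

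*Proof of Lemma 2.* The first claim follows from $\sqrt{P_{ij}}\le\sqrt{P_{i*}}+\sqrt{P_{j*}}\le8\varepsilon\sqrt{H_1}$.

Let $i_0\in R$ minimize $d_{i_0*}$, so that $i_0=*$ if $*\in R$. For $i\in R\setminus\{i_0\}$ we have $d_{ii_0}\le d_{i*}+d_{*i_0}\le2d_{i*}$. Adding $*$ to $R$ therefore reduces the distance from $i$ to its nearest neighbor by a factor of at most two. By (2) applied to $R\cup\{*\}$, the terms with $i\ne i_0$ sum to at most $4(4\varepsilon)^2H_2$. The term for $i_0$ is at most $64\varepsilon^2H_1$, by (1) and the first claim. □

**Preliminary results on one round.**

**LEMMA 3.** *Conditionally on the earlier rounds, with probability at least $1-\delta/(2t^2)$, all long probes in round $t$ are accurate and (3) holds.*

*Proof of Lemma 3.* Let $e_l(i)=\hat\theta_l(i)-\theta(i)$. Consider a link $(i,j)$ at level $l$ whose regression uses $n$ replications. Its outputs satisfy

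$$y_i=\theta(i)+\rho_{ij}\frac{\sigma_i}{\sigma_j}[y_j-\theta(j)]+\text{noise},$$

where the noise is $\mathcal N(0,v_{ij})$ and independent of $y_j$. Formula (5) is the least squares prediction at $y_j=\hat\theta_{l-1}(j)$. Hence

$$e_l(i)=\rho_{ij}\frac{\sigma_i}{\sigma_j}\,e_{l-1}(j)+\xi. \tag{7}$$

Given the past and the $n$ outputs of $j$, the variable $\xi$ is centered normal with variance

$$V=v_{ij}\left[\frac1n+\frac{(\hat\theta_{l-1}(j)-\bar y_j)^2}{Q}\right],$$

where $Q$ is the sum of squared deviations of those outputs from $\bar y_j$.

Put $z=e_0(r)/\sigma_r$. We require the following events:

- every long probe is accurate;
- $z^2\le2\ell/n(w_0)$;
- on every link, $Q\ge(n-1)\sigma_j^2/2$, $\ |\bar y_j-\theta(j)|\le\sigma_j$, and $\xi^2\le2\ell V$.

There are at most $Lk\le k^2$ links, and hence at most $2k+4k^2\le5k^2$ requirements. Each fails with conditional probability at most $2e^{-\ell}$. All of them therefore hold with probability at least $1-\delta/(2t^2)$. We work on this event.

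We claim that $|e_l(i)|\le\sigma_i(l+1)/(8L)$ for $i\in R_l$. This holds for $l=0$. If it holds at level $l-1$, then each link at level $l$ has $|\hat\theta_{l-1}(j)-\bar y_j|\le2\sigma_j$, so $V\le10v_{ij}/n$. Since $v_{ij}\le\min(\sigma_i^2,2\hat v_{ij})$ and $n\ge2560L^2\ell(1+\hat v_{ij}/\varepsilon^2)$, we obtain

$$|\xi|\le\min(\sigma_i,\varepsilon)/(8L). \tag{8}$$

Now (7) gives the claim at level $l$. Thus (8) holds on every link.

Fix $i\in S$, and define $i_J=i$ and $i_{l-1}=p_{l-1}(i_l)$, so that $i_0=r$. Let $\rho_l$ and $\xi_l$ belong to the link $(i_l,i_{l-1})$, with $\rho_l=1$ and $\xi_l=0$ if $i_l=i_{l-1}$. Put $\gamma_l=\sigma_{i_l}\rho_1\cdots\rho_l$ and $\gamma_0=\sigma_r$. Iterating (7) gives

$$e_J(i)-e_0(r)=(\gamma_J-\gamma_0)z+\sum_{l=1}^J\frac{\sigma_i}{\sigma_{i_l}}\,\rho_{l+1}\cdots\rho_J\,\xi_l. \tag{9}$$

Each $i_l$ equals or precedes $i$ in the order of §3.1, so $\sigma_i\le2\sigma_{i_l}$. By (8), the sum in (9) has absolute value at most $\varepsilon/4$.

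Accuracy gives $P_{jr}\le2w_0\varepsilon^2$, and hence $P_{jj'}\le8w_0\varepsilon^2$, for all $j,j'\in S$. By (1),

$$|\gamma_l-\gamma_{l-1}|\le|\rho_l\sigma_{i_l}-\sigma_{i_{l-1}}|\le\varepsilon\sqrt{8w_0}.$$

Since $z^2\le1/[1280L^2(1+w_0)]$, the first term in (9) also has absolute value at most $\varepsilon/4$. Thus $|e_J(i)-e_0(r)|\le\varepsilon/2$ for every $i\in S$, which implies (3). □

**LEMMA 4.** *Suppose that $*\in S$, that $\Delta_i\le4\varepsilon$ on $S$, and that all probes in round $t$ are accurate. Then the round uses at most $CL^3s\,[\lambda(k+H)+k\sqrt{\lambda H/m}]$ samples.*

*Proof of Lemma 4.* Lemma 2 gives $w_0\le128H$. Let $R$ be the hub set at any moment of scan $l$. If $j$ precedes $i$ in $R$, then $\hat v_{ij}>w_l\varepsilon^2$. Hence

$$v_{ij}>w_l\varepsilon^2/2,\qquad v_{ji}=v_{ij}\sigma_j^2/\sigma_i^2>w_l\varepsilon^2/8 .$$

Using Lemma 2 when $|R|\ge2$, and the bound on $w_0$ when $|R|=1$, we get

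$$|R|\,w_l\le512H. \tag{10}$$

We first bound the cost of searching. Rule (4) keeps $|R|\le2+m\lambda w_l$. With (10), this gives $|R|\le2+\sqrt{512m\lambda H}$. A scan has at most $2k/m'$ blocks. Each block needs at most $1+|R|/m'$ short probes of at most $2m'$ alternatives, and $m'\ge m/3$. All scans together therefore cost at most

$$CLs\,k\big(1+\sqrt{\lambda H/m}\big).$$

Next we bound the last threshold. If no scan is abandoned, then $kw_{J-1}\le w_0\le128H$. Otherwise (4) and (10) give $m\lambda w_J^2\le512H$. In either case,

$$kw_{J-1}\le C\big[H+k\sqrt{H/(m\lambda)}\big]. \tag{11}$$

A link at level $l$ has $v_{ij}\le2w_{l-1}\varepsilon^2$. For $l=1$ this follows from $v_{ir}\le P_{ir}$, and for $l>1$ from the choice of partner. Its long probe therefore returns $\hat v_{ij}\le4w_{l-1}\varepsilon^2$, and the link costs at most $CL^2\ell(1+w_{l-1})$ samples.

Sum over links, using (10) at levels $l<J$ and (11) at level $J$. The links, the root and the probes of §3.1 together cost at most

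$$CL^3\ell\big[k+H+k\sqrt{H/(m\lambda)}\big].$$

The lemma follows because $\ell\le s+\lambda\le s\lambda$. □

**Proof of Theorem 2.** Consider one run with error level $\delta$. With probability at least $1-\delta$, the event of Lemma 3 holds in every round. Then (3) shows that $*$ is never eliminated, and that survivors of round $t$ have gaps at most $2\cdot2^{-t}$. The run therefore stops and selects $*$. Under Assumption 1 it has at most $T$ rounds, and each begins with gaps at most $4\varepsilon$.

The short probes of one round involve at most $k^5$ pairs, counted with repetition. They are all accurate except with probability $2k^5e^{-s}=1/(16t^2)$, which sums over $t$ to less than $1/8$. By Lemma 4, with probability at least $3/4$ the run stops within

$$M=C\mathcal L\big[\lambda(k+H)+k\sqrt{\lambda H/m}\big]$$

samples.

Now consider the interleaved runs. Their error probabilities sum to at most $\delta$, and by independence some run stops almost surely. This proves correctness, without Assumption 1.

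Since $\log(2^q/\delta)\le(q+1)\lambda$, run $q$ stops within $(q+1)M$ samples with probability at least $3/4$. The smallest index for which this happens equals $q$ with probability at most $4^{1-q}$. By clock time $\tau$, all runs together have used at most $\sum_q2^{-q}\tau=\tau$ samples. Hence

$$\mathbb EN\le\sum_{q\ge1}4^{1-q}\,2^q(q+1)M\le CM.\qquad\square$$

**Proof of Theorem 1.** For (a), take a pairwise procedure that is $\delta$-correct for $\Lambda$. We prove three lower bounds and average them.

Fix $i\ne*$. The event that $*$ is selected without $i$ being sampled keeps its probability when $\theta(i)$ is raised by $2\Delta_i$. That probability is therefore at most $\delta$, and $i$ is sampled with probability at least $1-2\delta$. Thus

$$\mathbb EN\ge3(k-1)/4. \tag{12}$$

This argument applies to every $m$.

Next, let $a$ have entry $1$ at $i$, entry $-1$ at $*$, and zeros elsewhere. The shift $b=\Delta_i\Lambda a/P_{i*}$ makes $i$ tie with $*$. Each $\mathrm{KL}_A$ is at most the divergence for the full output vector, which is $b^T\Lambda^{-1}b/2=\Delta_i^2/(2P_{i*})$. By (6), $\mathbb EN\ge\lambda H_1$.

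Finally, apply (6) to the shifts of Lemma 1. The expected number of samples from $B_i$ is at least $\lambda\sigma_i^2r_i^2/(18\Delta_i^2)$. The sets $B_i$ are disjoint, so summing and maximizing over $R$ gives $\mathbb EN\ge\lambda H_2/18$.

For (b), modify the algorithm by using the true $v_{ij}$ in place of the short probes and by never abandoning a scan. The resulting procedure is pairwise, and Lemma 3 is unchanged. In Lemma 4 the search is now free, and (11) becomes $kw_{J-1}\le128H$. The proof of Theorem 2 then gives (b). □

**Proof of Theorem 3.** It suffices to obtain each term on some instance, since the largest of three terms is at least their average. Let $\theta=(1,0,\dots,0)$, and let $N_i$ count the samples of alternative $i$.

*Independent outputs.* Take $\Lambda=\sigma^2I$ with $\sigma^2=h/(k+1)$, so that $H=h$. Changing the output of $i\ne1$ to $\mathcal N(2,\sigma^2+4)$ makes $i$ best and has divergence $\frac12\log(1+4/\sigma^2)$. By (6),

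$$\mathbb EN\ge\frac{(k-1)\lambda}{\log(1+4/\sigma^2)}\ge\max\left\{\frac{\lambda h}{12},\ \frac{(k-1)\lambda}{\log(4k+5)}\right\}.$$

Put $u=\sqrt{\lambda h/m}$. If $u<11$, the remaining term follows from (12). We assume from now on that $u\ge11$.

*Hidden groups.* Give each alternative a label in $\{1,\dots,q\}$. Let all variances equal $\sigma^2$. Let the correlation between distinct alternatives be $1-1/(2k)$ if their labels agree, and zero otherwise. This covariance is positive definite.

In any set $R$, at most $q$ members have a label that no other member shares. Each contributes at most $\sigma^2$ to the sum in (2), and every other member contributes at most $\sigma^2/k$. Since $H_1\le2\sigma^2$, every labeling satisfies

$$H\le(q+3)\sigma^2. \tag{13}$$

Choose $n=\lfloor u/11\rfloor$, $q=8mn$ and $\sigma^2=h/(q+3)$. Draw the labels independently and uniformly.

Fix $i\ne1$. Let $\mathbb P$ be the joint law of the labels and the history under $\theta$, and let $\mathbb P'$ be that law when $\theta(i)$ is raised to $2$. Define $\mathbb Q$ and $\mathbb Q'$ in the same way, except that the noise of $i$ is always an independent $\mathcal N(0,\sigma^2)$ variable.

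Call a stage a *match* if it contains $i$ and another alternative with the same label. Given the labels, every other stage has the same output distribution under $\mathbb P$ and $\mathbb Q$. These laws therefore agree up to and including the decision to sample the first match. The same holds for $\mathbb P'$ and $\mathbb Q'$.

Let $G$ be the event that one of the first $n$ stages containing $i$ is a match. Under $\mathbb Q$, the label of $i$ is independent of the history and the other labels. Hence

$$\mathbb P(G)=\mathbb Q(G)\le n(m-1)/q\le1/8.$$

Let $F$ be the event that the procedure selects alternative 1, with $N_i\le n$ and no match. Suppose that $\mathbb E_{\mathbb P}N_i\le n/4$. Correctness and Markov's inequality give

$$\mathbb Q(F)=\mathbb P(F)\ge1-\tfrac18-\tfrac14-\tfrac18=\tfrac12,\qquad \mathbb Q'(F)=\mathbb P'(F)\le\delta .$$

Under $\mathbb Q$ and $\mathbb Q'$, we may generate the successive outputs of $i$ in advance. The event $F$ is determined by the first $n$ of them, together with independent variables whose law is the same in both models. By the data processing inequality,

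$$\frac{2n}{\sigma^2}\ge\mathrm{kl}(\mathbb Q(F),\mathbb Q'(F))\ge\frac\lambda2-\log2\ge\frac\lambda6 .$$

Since $\sigma^2\ge h/(10mn)$, this gives $n^2\ge u^2/120$, which contradicts $n\le u/11$.

Thus $\mathbb E_{\mathbb P}N_i>n/4\ge u/88$ for every $i\ne1$. The law $\mathbb P$ does not depend on $i$, so some labeling has $\mathbb EN\ge(k-1)u/88$. □

**Proof of Corollary 1.** We have $2k\sqrt{\lambda H/m}\le\sqrt{k/m}\,(k+\lambda H)$. The first claim therefore follows from Theorems 1(a) and 2. For the second, use Theorem 3 with $h=k$. On that instance Theorem 1(b) gives $N^*\le C\lambda k(\log k)^4$. □

**Proof of Theorem 4.** For (a), let $\kappa=c\eta/\sqrt n$ with $c$ small. Sample every singleton and pair $\lceil C\kappa^{-2}\log(k/\eta)\rceil$ times, and round each sample covariance to a sufficiently close rational matrix. By the singular value bound, with probability at least $1-\eta/4$ every estimate lies between $1-\kappa$ and $1+\kappa$ times its true value. The estimates are independent of $\theta$.

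They define a model in which each singleton or pair has its estimated covariance. The estimates need not come from a common $k\times k$ matrix. On fresh samples, run an $n$-sample procedure whose PCS in this model is within $\eta/4$ of the supremum. There are countably many such models, so this choice is measurable.

When the estimates are accurate to $1\pm\kappa$, the two models differ by a divergence of at most $C\kappa^2$ per stage, for every $\theta$. By the chain rule and Pinsker's inequality, the PCS of any $n$-sample procedure differs between them by at most $\eta/4$. Apply this to our procedure and to the competitor. The four losses of $\eta/4$ sum to $\eta$.

For (b), the covariance matrix of the increments $[\theta(i+1)-\theta(i)]/\sqrt{2\alpha}$ tends to the all-ones matrix as $\alpha\to0$. We can therefore fix $\alpha>0$ so that $\theta$ is strictly monotone with probability at least $0.995$. By this property and reflection symmetry, no alternative is best with prior probability above $1/2$.

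Let $n=k(k-1)/20$, and first consider $\Lambda=\sigma^2I$. For a procedure with at most $n$ samples, the divergence between the histories under $\theta$ and under zero means is at most $n\|\theta\|_\infty^2/(2\sigma^2)$. Average over the prior and apply Pinsker's inequality. For a large enough $\sigma$, every such procedure has PCS at most $0.55$.

The family has one member for each pair $A$. It is obtained from $\sigma^2I$ by giving $A$ correlation $\rho<1$. For $\rho$ close to one, a single stage on $A$ orders its two means correctly with probability at least $0.995$. Selecting the corresponding endpoint, $1$ or $k$, gives PCS at least $0.99$.

Now draw $A$ uniformly, independently of $\theta$. Until $A$ is sampled, the history can be coupled exactly with the history under $\sigma^2I$. The latter contains at most $n/2$ pairs and is independent of $A$, so it includes $A$ with probability at most $n/[k(k-1)]=0.05$. The average PCS over the family is thus at most $0.6$. □

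**Proof of Proposition 1.** Join each $j\ne*$ by an edge to an alternative $j'$ that attains $\omega_j$. Following edges from $i$ leads to $*$, and the increases in mean along this path sum to $\Delta_i$. The triangle inequality for $\sqrt P$ gives $H_1\le\max_j\omega_j\le D$.

Fix $R\ni*$ and take $b_i$ from Lemma 1. Along the same path, $b_i$ falls by $\Delta_i$ in total. Some edge therefore has

$$b_i(j)-b_i(j')\ge\theta(j')-\theta(j)>0 .$$

This edge meets $B_i$. Its divergence is at least that of the difference $y_j-y_{j'}$, which is at least $1/(2\omega_j)$. Lemma 1 gives $\sigma_i^2r_i^2/\Delta_i^2\le18\omega_j$. Each edge meets at most two sets $B_i$, so $H_2\le36D$. Also $k\le2(k-1)\le2D$, which proves the first claim.

For the second, take the grouped instance in the proof of Theorem 3 with $q=2$, $\sigma^2=k$, and alternative 1 alone in its group. Then (13) gives $H\le5k$, while $\omega_i=2k$ for every $i\ne1$. □

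**Proof of Proposition 2.** Write $k=n^3$, and index the alternatives by $x\in\{1,\dots,n\}^3$. Give one alternative mean 1 and the others mean 0. Let

$$y_x=\theta(x)+\sqrt k\,\langle x,Z\rangle+\eta Z_x,$$

where $Z\in\mathbb R^3$ and the $Z_x$ are independent standard normal. Every singleton and difference has variance at least $k$, so $H\ge k$. Raise one suboptimal mean to 1, and apply (6) to the observed singletons and differences. That alternative must receive at least $\lambda k$ samples in expectation. Hence $\mathbb EN\ge\lambda k(k-1)$.

At $\eta=0$, all $\sigma_x^2$ and $P_{xx'}$ are at most $3n^2k$, and the vectors $u_x=x/\|x\|$ lie on the unit sphere of $\mathbb R^3$. For $x\in R$, let $a_x$ be the Euclidean distance from $u_x$ to the nearest $u_{x'}$ with $x'\in R\setminus\{x\}$. The open caps of Euclidean radius $a_x/2$ are disjoint and have areas $\pi a_x^2/4$. Thus $\sum_xa_x^2\le16$, and $H\le51n^2k$.

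By continuity, $H\le52n^2k$ for small $\eta>0$, and $\Lambda$ is then positive definite. Consequently $\mathbb EN\ge\lambda(k-1)H/(52n^2)\ge c\lambda k^{1/3}H$. □

## References

Boda, V.P., L.A. Prashanth. 2019. Correlated bandits or: How to minimize mean-squared error online. *Proc. ICML*. arXiv:1902.02953.

Chen, L., J. Li. 2015. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

Chick, S.E., K. Inoue. 2001. New procedures to select the best simulated system using common random numbers. *Management Science* **47**(8) 1133–1149.

Davidson, K.R., S.J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 317–366.

Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* **7** 1079–1105.

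Fiez, T., L. Jain, K. Jamieson, L. Ratliff. 2019. Sequential experimental design for transductive linear bandits. *Proc. NeurIPS*.

Garivier, A., E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. *Proc. COLT*.

Hartigan, J.A. 1975. *Clustering Algorithms*. Wiley, New York.

Heinrich, S. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*. Springer, 58–67.

Kaufmann, E., O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* **17**(1) 1–42.

Kim, S.H., B.L. Nelson. 2001. A fully sequential procedure for indifference-zone selection in simulation. *ACM TOMACS* **11**(3) 251–273.

Lavenberg, S.S., P.D. Welch. 1981. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science* **27**(3) 322–335.

Liu, C.Y., S. Bubeck. 2014. Most correlated arms identification. *Proc. COLT*. arXiv:1404.5903.

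Ma, T., H. Qin, R. Zhu, J. Zuo. 2026. Best-arm identification with generative proxy. arXiv:2607.06879.

Mazumdar, A., B. Saha. 2017. Query complexity of clustering with side information. *Proc. NeurIPS*.

Nelson, B.L., F.J. Matejcik. 1995. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science* **41**(12) 1935–1945.

Nelson, B.L., J. Staum. 2006. Control variates for screening, selection, and estimation of the best. *ACM TOMACS* **16**(1) 52–75.

Pasupathy, R., B.W. Schmeiser, M.R. Taaffe, J. Wang. 2012. Control-variate estimation using estimated control means. *IIE Transactions* **44**(5) 381–385.

Pearce, M., M. Poloczek, J. Branke. 2022. Bayesian optimization allowing for common random numbers. *Operations Research* **70**(6) 3457–3472.

Qu, H., I.O. Ryzhov, M.C. Fu, Z. Ding. 2015. Sequential selection with unknown correlation structures. *Operations Research* **63**(4) 931–948.

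Saad, E.M., G. Blanchard, N. Verzelen. 2023. Covariance adaptive best arm identification. *Proc. NeurIPS*. arXiv:2306.02630.

Xie, J., P.I. Frazier, S.E. Chick. 2016. Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* **64**(2) 542–559.

Zhang, Z., Y. Peng. 2024. Sample-efficient "clustering and conquer" procedures for parallel large-scale ranking and selection. arXiv:2402.02196.
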